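# A Low-Rank Preconditioner for Control Problems Associated with Unstable Evolution Equations on Long Time Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the condition number estimate of Berggren and Glowinski for parabolic control problems to operators that may be nonselfadjoint, merely measurable in time, and unstable. We assume that the finite-dimensional traces of the operator are bounded below by the partial sums of a nondecreasing sequence $\lambda_k$ of power growth with $\lambda_1<0$, and that the control operator satisfies a related trace bound. Let $D$ solve $\sum_k\lambda_ke^{-k/D}=0$. The unpreconditioned condition number may grow exponentially with the horizon $T$, but $D\log T$ additional modes, adapted to the problem, restore an estimate independent of $T$. In the worst case, the constant $D$ cannot be lowered by any preconditioner that is a multiple of the identity plus an operator of finite rank. We apply the estimate to the linearized two-dimensional Navier–Stokes equations and to a shear flow.

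## 1 Introduction

Steering an evolution equation toward a prescribed final state leads, after regularization, to normal equations with the operator $\epsilon I+\mathcal A^*\mathcal A$, where $\mathcal A$ maps the control to the state at time $T$. Each conjugate gradient iteration costs a forward and a backward integration, so a good preconditioner is valuable. This is especially so when the equation is a linearization about an unsteady flow, since $\|\mathcal A\|$ may then grow exponentially with $T$.

Berggren and Glowinski [1] treated $y'+Ay=B(t)v$ with $A$ selfadjoint, coercive, and independent of time. Their preconditioner is $\epsilon I+\mathcal A^*P\mathcal A$, where $P$ projects onto the first $p$ eigenfunctions of $A$. Their Theorem 3.1 bounds the condition number by

$$1+\frac1{2\epsilon}\sup_t\|(I-P)B(t)\|_{V'}^2\quad\text{and by}\quad 1+\frac{1-e^{-2\lambda_{p+1}T}}{2\epsilon\lambda_{p+1}}\sup_t\|(I-P)B(t)\|_H^2 .\tag{1.1}$$

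They name the narrow class of equations as a principal limitation.

Low-rank approximation of the Hessian has since become a standard tool [4] [5] [13]. Its success depends on the eigenvalues of the Gramian $\mathcal A\mathcal A^*$. For time-independent analytic systems with finitely many inputs, these decay like $e^{-c\sqrt p}$ [11] [6] [14]. That is faster in $p$ than the rates below, but the proofs use analyticity in time, and for unstable systems the constant in [14] grows exponentially with $T$. Grudzien, Carrassi, and Bocquet [7] study the corresponding covariance matrices for unstable, time-dependent systems, and point out that transient instabilities can strongly excite directions that are stable in the long run. We know of no sharp bound on the number of such directions, which is the rank that a preconditioner needs.

We determine this rank in the worst case. Under the growth and trace conditions (3.4)–(3.6), we prove that a suitable projector of rank at most $p$ gives, for $T\ge1$,

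$$\kappa\le1+\frac K\epsilon\,\frac{\exp(KTe^{-p/D})}{\bigl(1+(p-D\log T)_+\bigr)^{\sigma}},\qquad\text{where}\quad\sum_{k\ge1}\lambda_ke^{-k/D}=0 .\tag{1.2}$$

Here $K$ is independent of $p$, $T$, and $\epsilon$. If $\lambda_k$ grows like $k^\alpha$ and $B$ is bounded into $H$, then $\sigma=\alpha$. The rate in (1.1) thus survives the loss of symmetry, autonomy, and coercivity, at the price of $D\log T$ modes. By comparison, shifting the operator to make it coercive costs a factor $e^{cT}$, which a power of $p$ offsets only at exponentially large rank. For $0\le\sigma\le\alpha$, we also prove a worst-case lower bound of the same form as (1.2).

Section 2 reduces the question to the eigenvalues of the Gramian. Section 3 contains the estimates, their sharpness, and a way to compute the preconditioner after discretization in space. Section 4 treats two problems involving flows.

## 2 Preconditioners of Finite Rank for an Abstract Least-Squares Problem

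Let $\mathcal U$ and $H$ be real, separable Hilbert spaces, let $\mathcal A\in\mathcal L(\mathcal U,H)$, and let $\epsilon>0$. The minimizer of $\frac\epsilon2\|v\|^2+\frac12\|\mathcal Av-y_T\|^2$ solves

$$(\epsilon I+\mathcal A^*\mathcal A)u=\mathcal A^*y_T .$$

For a bounded, selfadjoint, coercive operator $C$, the preconditioned condition number $\kappa(C)$ is the ratio of the supremum to the infimum of

$$\frac{\epsilon\|v\|^2+\|\mathcal Av\|^2}{(v,Cv)},\qquad v\ne0 .\tag{2.1}$$

We call $C$ a *preconditioner of rank $p$* if $C=cI+F$ with $c>0$ and $\operatorname{rank}F\le p$. Put

$$\gamma_n=\sup_{\dim E=n}\ \min_{v\in E,\ \|v\|=1}\|\mathcal Av\|^2 .$$

These are the min–max values of both $\mathcal A^*\mathcal A$ and $\mathcal A\mathcal A^*$. The spectral projector $P_p$ of $\mathcal A\mathcal A^*$ for the interval $(\gamma_{p+1},\infty)$ has rank at most $p$, and we set

$$C_p=\epsilon I+\mathcal A^*P_p\mathcal A .$$

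The following lemma is not new. Part (a) is [1, Theorem 2.1], and results like (b) are found in [5] [13].

**Lemma 2.1** *(a) For any orthogonal projector $P$ in $H$,*
$$\kappa(\epsilon I+\mathcal A^*P\mathcal A)\le1+\|(I-P)\mathcal A\|^2/\epsilon .$$
*In particular, $\kappa(C_p)\le1+\gamma_{p+1}/\epsilon$.*

*(b) If $\ker\mathcal A$ is infinite dimensional, every preconditioner $C$ of rank $p$ satisfies $\kappa(C)\ge1+\gamma_{p+1}/\epsilon$.*

PROOF: In (a), the quotient (2.1) equals $1+\|(I-P)\mathcal Av\|^2/(v,Cv)$, and $C\ge\epsilon I$. In (b), $\ker F$ has codimension at most $p$. It meets $\ker\mathcal A$ nontrivially, so the infimum of (2.1) is at most $\epsilon/c$. It also meets every subspace of dimension $p+1$ nontrivially, so the supremum is at least $(\epsilon+\gamma_{p+1})/c$. □

## 3 Application to an Unstable Evolution Equation

### 3.1 The Control Problem

Let $V\subset H\subset V'$ be real, separable Hilbert spaces with dense, continuous embeddings. Let $a(t;\cdot,\cdot)$ be bilinear forms on $V$, measurable in $t$, that are bounded and satisfy a Gårding inequality uniformly on $(0,T)$. Denote the associated operators by $A(t)$. Let $W$ be a separable Hilbert space, and let $B(t)\in\mathcal L(W,V')$ be strongly measurable and essentially bounded. The constants in these assumptions will not enter our estimates.

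For $v\in\mathcal U=L^2(0,T;W)$, the problem

$$y'+A(t)y=B(t)v\quad\text{in }(0,T),\qquad y(0)=0\tag{3.1}$$

has a unique weak solution, and $\mathcal Av=y(T)$ defines a bounded map into $H$. Let $\mathcal A_h$ be the corresponding Galerkin maps on an increasing sequence of finite-dimensional spaces $V_h$ with dense union in $V$. Then $\mathcal A_hv\rightharpoonup\mathcal Av$ in $H$ for each $v$ [3, Ch. XVIII].

### 3.2 Preconditioning

Our basic estimate concerns weighted products of the $\gamma_k$. Controlling products by traces is the idea behind dimension estimates for attractors [2] [15], and product bounds are also known for the algebraic Lyapunov equation [10]. What we add is the use of unequal weights, together with a separate threshold for each eigenvalue.

**Theorem 3.1** *Let $w_1,\dots,w_n$ and $\eta_1,\dots,\eta_n$ be positive, and let $r\ge0$. Suppose that, for almost every $t$, all $j\le n$, and all $H$-orthonormal $e_1,\dots,e_j\in V$,*

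$$\sum_{k=1}^jw_k\Bigl(\frac{\|B(t)^*e_k\|^2}{\eta_j}-2a(t;e_k,e_k)\Bigr)\le r .\tag{3.2}$$

*Then*

$$\prod_{k=1}^n(\gamma_k/\eta_k)^{w_k}\le e^{rT}.\tag{3.3}$$

PROOF: Suppose first that $V=H$ has finite dimension, which we may assume is at least $n$. The solution of

$$\Lambda'=BB^*-A\Lambda-\Lambda A^*,\qquad\Lambda(0)=0,$$

is positive semidefinite and satisfies $\Lambda(T)=\mathcal A\mathcal A^*$. It is Lipschitz continuous, and so are its eigenvalues $\gamma_1(t)\ge\gamma_2(t)\ge\cdots$.

At a point where all these functions are differentiable, choose an orthonormal eigenbasis of $\Lambda(t)$ that diagonalizes the compression of $\Lambda'(t)$ to each eigenspace, in decreasing order. First-order perturbation theory [9, Ch. II, Theorem 5.4] gives

$$\gamma_k'=(\Lambda'e_k,e_k)=\|B^*e_k\|^2-2\gamma_k\,a(t;e_k,e_k).$$

Let $\delta=\frac12\min_k\eta_k$, and define the Lipschitz functions

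$$\Psi_j(t)=\sum_{k=1}^jw_k\log\frac{\max(\gamma_k(t),\delta)}{\eta_k},\qquad\Psi=\max_{0\le j\le n}\Psi_j,$$

with $\Psi_0=0$. Then $\Psi(0)=0$. For almost every $t$, we have $\Psi'(t)=\Psi_j'(t)$ for any maximizing index $j$, because $\Psi-\Psi_j$ has a minimum at $t$.

If $j=0$, this derivative vanishes. If $j\ge1$, then $\Psi_j\ge\Psi_{j-1}$ forces $\gamma_j(t)\ge\eta_j$. Hence $\gamma_k(t)\ge\eta_j>\delta$ for all $k\le j$, and by (3.2),

$$\Psi_j'=\sum_{k=1}^jw_k\Bigl(\frac{\|B^*e_k\|^2}{\gamma_k}-2a(t;e_k,e_k)\Bigr)\le r .$$

Thus $\Psi_n(T)\le\Psi(T)\le rT$, which implies (3.3).

In the general case, each Galerkin system inherits (3.2). Let $E\subset\mathcal U$ have dimension $k$, and let $\Pi$ be the orthogonal projector onto $\mathcal AE$. By weak convergence, $\Pi\mathcal A_h\to\mathcal A$ uniformly on the unit sphere of $E$. Consequently $\gamma_k(\mathcal A)\le\liminf_h\gamma_k(\mathcal A_h)$, and (3.3) passes to the limit. □

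**Remark 3.1** In the setting of [1], apply the theorem to the equation for $(I-P)y$, with $n=1$, $r=0$, and $\eta_1=\frac12\sup_t\|(I-P)B(t)\|_{V'}^2$. With Lemma 2.1, this gives exactly the first bound in (1.1).

We now state the assumptions for (1.2). Fix a sequence $\lambda_1\le\lambda_2\le\cdots$ with $\lambda_1<0$, put $\mu=1-\lambda_1$, and assume that

$$c_-k^\alpha\le\lambda_k+\mu\le c_+k^\alpha\qquad(k\ge1)\tag{3.4}$$

for some $\alpha,c_\pm>0$. Write $S_j=\lambda_1+\dots+\lambda_j$ and $\tilde S_j=S_j+\mu j$, so that $\tilde S_j$ is comparable to $j^{1+\alpha}$. We assume that there are $\beta>0$ and $\sigma\ge0$ such that, for almost every $t$ and every finite $H$-orthonormal family $e_1,\dots,e_j\in V$,

$$\sum_{k=1}^ja(t;e_k,e_k)\ge S_j,\tag{3.5}$$

$$\sum_{k=1}^j\|B(t)^*e_k\|^2\le\beta j^{-\sigma}\sum_{k=1}^j\bigl(a(t;e_k,e_k)+\mu\bigr).\tag{3.6}$$

In this section, $c$ and $K$ denote positive constants that depend only on $(\lambda_k)$ and $\sigma$.

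**Remark 3.2** By Ky Fan's principle, (3.5) holds if the $k$th eigenvalue of the symmetric part of $A(t)$ is at least $\lambda_k$ for every $k$. As for (3.6), suppose that

$$\|B(t)^*z\|^2\le b^2\bigl(a(t;z,z)+\mu\bigr)^\theta\qquad(z\in V,\ \|z\|=1)$$

for some $\theta\in[0,1]$. By Hölder's inequality and (3.5), the ratio of the two sums in (3.6) is at most $b^2(j/\tilde S_j)^{1-\theta}$. Thus (3.6) holds with $\sigma=\alpha(1-\theta)$. The endpoints $\theta=1$ and $\theta=0$ correspond to the two cases in (1.1). If $B(t)$ is uniformly Hilbert–Schmidt into $H$, we may take $\sigma=\alpha+1$.

Let $L(x)=\sum_{k\ge1}\lambda_kx^{k-1}$, and let $k_0$ be the first index with $\lambda_{k_0}\ge0$. On $(0,1)$, the function $x^{1-k_0}L(x)$ increases strictly from $-\infty$ to $+\infty$. Hence $L$ has a unique zero $\zeta\in(0,1)$ and is negative on $(0,\zeta)$. We define $D$ by

$$\zeta=e^{-1/D}.$$

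The Kaplan–Yorke dimension [15] marks the point where partial sums such as $S_j$ change sign. The number $D$ is its analogue for Abel summation.

**Theorem 3.2** *Assume (3.4)–(3.6). For all $T\ge1$, $p\ge0$, and $\epsilon>0$,*

$$\kappa(C_p)\le1+\frac{\gamma_{p+1}}\epsilon\le1+\frac{K\beta}\epsilon\,\frac{\exp(KTe^{-p/D})}{\bigl(1+(p-D\log T)_+\bigr)^\sigma}.\tag{3.7}$$

We shall apply Theorem 3.1 with weights that first grow like $\zeta^{-k}$ and then level off. For purely geometric weights, growth and dissipation cancel exactly. The next lemma shows that a concave modification leaves a surplus of dissipation, which will absorb the control term. Put

$$\psi(x)=2x-x^2\quad(0\le x\le1),\qquad\psi(x)=1\quad(x\ge1),$$

$$G(u)=\sum_{k\ge1}\lambda_k\psi(u\zeta^{k-1}),\qquad\tilde G(u)=\sum_{k\ge1}(\lambda_k+\mu)\psi(u\zeta^{k-1}).$$

**Lemma 3.1** *There is a $c_1\in(0,1]$, depending only on $(\lambda_k)$, such that $G(u)\ge c_1\min(u,1)\,\tilde G(u)$ for all $u>0$.*

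PROOF: For $u\le1$,

$$G(u)=2uL(\zeta)-u^2L(\zeta^2)=u^2|L(\zeta^2)|,\qquad\tilde G(u)\le\frac{2u\mu}{1-\zeta},$$

which settles this range.

The function $\varphi(x)=\psi(x)/x$ is strictly decreasing. Since $L(\zeta)=0$,

$$G(u)=u\sum_{k\ge1}\lambda_k\zeta^{k-1}\bigl[\varphi(u\zeta^{k-1})-\varphi(u\zeta^{k_0-1})\bigr].$$

Every term is nonnegative and the first is positive. Thus $G/\tilde G$ is positive and continuous on $[1,\infty)$. As $u\to\infty$, the sum of the numbers $\psi(u\zeta^{k-1})\in[0,1]$ tends to infinity, and therefore so does the mean of the $\lambda_k$ with these weights. Hence $G/\tilde G\to1$. □

PROOF OF THEOREM 3.2: Let

$$n=p+1,\qquad N=1+\min(p,\lfloor D\log T\rfloor),\qquad\tau=\zeta^N .$$

Set $\hat w_k=\psi(\zeta^{N-k})$ for all integers $k$. For $1\le k\le n$, define

$$w_k=\hat w_k+\tau,\qquad\vartheta_k=c_1\min(\zeta^{N-k},1),\qquad\eta_k=\frac\beta{\vartheta_k}\max(1,k-N+1)^{-\sigma}.$$

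We claim that (3.2) holds with $r=K\tau$.

Fix $j\le n$ and an orthonormal family. For $1\le i\le j$, let $X_i$ be the sum of $\|B^*e_k\|^2/\eta_j-2a(t;e_k,e_k)$ over $j-i<k\le j$. By summation by parts, the left side of (3.2) equals $\sum_{i=1}^jd_iX_i$, where

$$d_i=w_{j-i+1}-w_{j-i}\quad(i<j),\qquad d_j=w_1 .$$

All $d_i$ are nonnegative, and $d_i=0$ for $i\le j-N$. Thus $\beta i^{-\sigma}/\eta_j\le\vartheta_j\le1$ whenever $d_i\ne0$. For these $i$, applying first (3.6) and then (3.5) gives

$$X_i\le F_i,\qquad\text{where}\quad F_i=\vartheta_j\tilde S_i-2S_i .\tag{3.8}$$

For all $i\ge1$, put $\hat d_i=\hat w_{j-i+1}-\hat w_{j-i}$. Then $d_i=\hat d_i$ for $i<j$ and $d_j=\tau+\sum_{i\ge j}\hat d_i$, so

$$\sum_{i=1}^jd_iF_i=\sum_{i\ge1}\hat d_iF_i+\tau F_j+\sum_{i>j}\hat d_i(F_j-F_i).\tag{3.9}$$

The first sum on the right equals $\vartheta_j\tilde G(u)-2G(u)$ with $u=\zeta^{N-j}$. It is negative by Lemma 3.1. For the other terms, we have

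$$F_j\le2\mu j-\tilde S_j\le2\mu j-cj^{1+\alpha}$$

and, for $i=j+l$ with $l\ge1$,

$$0\le\hat d_i\le2\tau\zeta^{l-1},\qquad F_j-F_i\le2(\tilde S_i-\tilde S_j)\le Kj^\alpha l(1+l)^\alpha .$$

Hence (3.9) is at most $\tau(2\mu j+Kj^\alpha-cj^{1+\alpha})$. The expression in parentheses is bounded above uniformly in $j$, which proves the claim.

Let $Q=n-N+1$, so that $\eta_n=\beta Q^{-\sigma}/c_1$ and $\sum_kw_k\ge Q$. We have $w_k\le3\zeta^{N-k}$ for $k<N$ and $w_k\le2$ for $k\ge N$. Therefore

$$0\le\sum_{k=1}^nw_k\log\frac{\eta_k}{\eta_n}\le3\sum_{l\ge1}\zeta^l\Bigl(\frac lD+\sigma\log Q\Bigr)+2\sigma\sum_{i=1}^Q\log\frac Qi\le KQ .$$

Since $\gamma_k\ge\gamma_n$ for $k\le n$, Theorem 3.1 yields $\gamma_n\le\eta_n\exp(K+K\tau T)$. Finally,

$$\tau T\le\max(1,Te^{-p/D}),\qquad Q\ge1+(p-D\log T)_+ .$$

Together with Lemma 2.1, this gives (3.7). □

**Remark 3.3** If $a$ is coercive and (3.6) holds with $0$ in place of $\mu$, no additional modes are needed. The choice $w_k=1$, $\eta_k=\frac12\beta k^{-\sigma}$, $r=0$ in Theorem 3.1 gives $\gamma_n\le\frac12\beta(e/n)^\sigma$ for every $T$.

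### 3.3 Sharpness

Take any sequence satisfying (3.4). Let $z_1,z_2,\dots$ be an orthonormal basis of $H=W$, and put

$$A_0z_k=\lambda_kz_k,\qquad\|z\|_V^2=\sum_k(\lambda_k+\mu)(z,z_k)^2,\qquad B=(A_0+\mu)^{\theta/2},$$

where $0\le\theta\le1$. Call a form *$M$-admissible* if

$$a(t;z,z)\ge\langle A_0z,z\rangle,\qquad|a(t;y,z)|\le M\|y\|_V\|z\|_V .$$

By Remark 3.2, such forms satisfy (3.5) and (3.6) with $\sigma=\alpha(1-\theta)$ and $\beta\le K$.

**Theorem 3.3** *There is an $M$, depending only on $(\lambda_k)$, with the following property. For each $T\ge1$ and $p\ge0$, there is an $M$-admissible form for which every preconditioner $C$ of rank $p$ satisfies, for all $\epsilon>0$,*

$$\kappa(C)\ge1+\frac c\epsilon\,\frac{\exp(cTe^{-p/D})}{\bigl(1+(p-D\log T)_+\bigr)^\sigma}.\tag{3.10}$$

Thus, for $0<\sigma\le\alpha$ and small $\epsilon$, the least rank that guarantees $\kappa\le2$ on this class lies between $D\log T+c\epsilon^{-1/\sigma}$ and $D\log T+K\epsilon^{-1/\sigma}$, uniformly in $T\ge1$.

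The construction lets one direction after another occupy the most unstable mode, for shorter and shorter periods. It is in the spirit of Perron's examples of irregular linear systems [12]. We first need a way to move the directions along.

**Lemma 3.2** *Let $t_0=\sum_{l\ge1}2^{-l\alpha}$. There is an $M$ such that, for every $n$, some piecewise constant $M$-admissible form on $(0,t_0)$ has a propagator that maps*

$$z_i\mapsto e^{-\ell_i}z_{i+1},\qquad\ell_i\le t_0(\lambda_{2i}+\mu),\qquad1\le i\le n .$$

*The operator agrees with $A_0$ except on an invariant subspace spanned by finitely many $z_i$.*

PROOF: Let $E_l=\operatorname{span}\{z_i:2^{l-1}\le i\le2^l\}$. On $E_l$, map $z_i$ to $z_{i+1}$ for $i<2^l$, and map $z_{2^l}$ to $\pm z_{2^{l-1}}$, choosing the sign so that the determinant is one. This rotation equals $e^{J_l}$ for a skew operator $J_l$ with $\|J_l\|\le\pi$.

Choose $l_0$ with $2^{l_0}>n$. For $l=l_0,\dots,1$ in this order, use for a time $2^{-l\alpha}$ the operator that equals $\lambda_{2^l}I-2^{l\alpha}J_l$ on $E_l$ and $A_0$ on $E_l^\perp$. Use $A_0$ for the remaining time. By (3.4), the form is $M$-admissible with $M$ independent of $n$.

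If $2^{l-1}\le i<2^l$, the solution starting at $z_i$ changes direction only in step $l$, where it turns to $z_{i+1}$. Its decay rate never exceeds $\lambda_{2i}$. □

We call such an interval a *shift*.

PROOF OF THEOREM 3.3: Fix integers $m,q\ge1$ and a number $X\ge0$. We use the shifts of Lemma 3.2 with $n=m+q$ in the following schedule, where the $s_k\ge0$ will be chosen below.

1. For $k=m,\dots,1$, carry out *stage $k$*: use $A_0$ for a time $1+s_k$, and then make a shift.
2. Make $q-1$ further shifts.
3. Use $A_0$ for one unit of time.

If its length permits, we let the schedule end at $T$ and use $A_0$ before it begins.

Let $v_k$ equal $z_1$ during the first unit of time of stage $k$, and zero otherwise. Since $Bz_1=z_1$ and $\lambda_1<0$, this control produces a multiple of $z_1$ of size at least one. The state is parallel to $z_i$ while $A_0$ acts in stage $k-i+1$, for $1\le i\le k$. By Lemma 3.2 and (3.4), there is a constant $K_0$ such that

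$$\mathcal Av_k=e^{x_k}z_{k+q},\qquad x_k\ge-\sum_{i=1}^k\lambda_is_{k-i+1}-K_0(k+q)^{1+\alpha}.$$

We obtain $x_k\ge X$ by defining the $s_k$ through

$$-\sum_{i=1}^k\lambda_is_{k-i+1}=f_k,\qquad f_k=X+K_0(k+q)^{1+\alpha}.\tag{3.11}$$

Subtracting consecutive equations, with $f_0=0$, gives

$$|\lambda_1|s_k=f_k-f_{k-1}+\sum_{i=1}^{k-1}(\lambda_{i+1}-\lambda_i)s_{k-i},$$

so $s_k\ge0$. The identity $(1-\zeta)L(\zeta)=0$ reads $\sum_{i\ge1}(\lambda_{i+1}-\lambda_i)\zeta^i=|\lambda_1|$. Hence

$$\zeta^ks_k\le\zeta^kf_k/|\lambda_1|+\max_{i<k}\zeta^is_i,$$

and by induction $\zeta^ks_k\le\sum_i\zeta^if_i/|\lambda_1|\le K(X+q^{1+\alpha})$. The length of the schedule is therefore at most

$$\sum_{k=1}^ms_k+(m+q)(1+t_0)\le K_1(X+q^{1+\alpha})e^{m/D}.\tag{3.12}$$

Next, for $1\le i\le q$, take the unit control supported in $(T-1,T)$ and proportional to $e^{-\lambda_i(T-t)}z_i$. Its image is parallel to $z_i$ and has squared norm

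$$(\lambda_i+\mu)^\theta\int_0^1e^{-2\lambda_it}\,dt\ge c(\lambda_i+\mu)^{\theta-1}\ge cq^{-\sigma}.$$

The $m+q$ controls are orthonormal, and their images are orthogonal. Thus, if the right side of (3.12) is at most $T$,

$$\gamma_m\ge e^{2X},\qquad\gamma_{m+q}\ge cq^{-\sigma}.\tag{3.13}$$

It remains to choose the parameters. If $Te^{-(p+1)/D}\ge2K_1$, take

$$m=p+1,\qquad q=1,\qquad X=\frac{Te^{-(p+1)/D}}{2K_1}.$$

The schedule fits, and $\gamma_{p+1}\ge\exp(cTe^{-p/D})$.

Otherwise the exponential in (3.10) is bounded. Let $q$ be the least positive integer with

$$q-D\log(K_1q^{1+\alpha})\ge p+1-D\log T .$$

Then $q\le K(1+(p-D\log T)_+)$. If $q\le p$, take $m=p+1-q$ and $X=0$. The schedule fits, and $\gamma_{p+1}\ge cq^{-\sigma}$. If $q>p$, take $A(t)=A_0$. The controls supported in $(T-1,T)$ then give the same bound.

In every case, the controls with values in $\operatorname{span}\{z_1\}$ are mapped into a finite-dimensional space. Thus $\ker\mathcal A$ is infinite dimensional, and Lemma 2.1(b) yields (3.10). □

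When only $\lambda_1$ is negative, the worst exponential rate can be found exactly for each rank.

**Theorem 3.4** *Assume (3.4) and $\lambda_2\ge0$. Define $w_k$ and $\omega_n$ by*

$$\sum_{k\ge1}w_kx^{k-1}=\frac{-1}{(1-x)L(x)},\qquad\omega_n=\frac1{w_1+\dots+w_n}.$$

*For fixed $p$ and $\epsilon$, with the supremum taken over the $M$-admissible forms of Theorem 3.3,*

$$\lim_{T\to\infty}\frac1{2T}\log\sup\kappa(C_p)=\omega_{p+1}.$$

PROOF: Let $n=p+1$. The constants in the $O$-terms may depend on $n$. The power series $-1/L$ has nonnegative coefficients, so the $w_k$ are positive and nondecreasing. They satisfy $\sum_{i=1}^j\lambda_iw_{j-i+1}=-1$ for every $j$.

Use these weights in Theorem 3.1, with all $\eta_k=\beta T$. Summation by parts and (3.8), with $1/T$ in place of $\vartheta_j$, give (3.2) with $r=2+O(1/T)$. Hence $\gamma_n=O(Te^{2\omega_nT})$.

Conversely, for $m=n$ and $q=1$, the solution of (3.11) is $s_k=Xw_k+O(1)$. The schedule then has length $X/\omega_n+O(1)$, so we may take $X=\omega_nT-O(1)$ and obtain $\gamma_n\ge e^{2X}$. Lemma 2.1 completes the proof. □

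### 3.4 Approximation and Implementation

Conditions (3.5) and (3.6) pass to every Galerkin space $V_h\subset V$, and restricting the controls to a subspace can only decrease the $\gamma_n$. Theorem 3.2 therefore holds for the resulting map $\mathcal A_h$ with the same constants. The state equation is kept continuous in time. We take a finite-dimensional control space and represent $\mathcal A_h$ in orthonormal bases.

If $\sigma>0$, sampling can replace the computation of $P_p$, at the price of doubling the rank. Let $m=2\ell+1$ be the least odd integer with $m\sigma>1$. Let $k\ge2$, with $2k$ not exceeding either dimension of $\mathcal A_h$. Draw a standard Gaussian matrix $\Xi$ with $2k$ columns, and let $P$ be the orthogonal projector onto the range of $(\mathcal A_h\mathcal A_h^*)^\ell\mathcal A_h\Xi$. By [8, Corollary 10.10],

$$\mathbb E\|(I-P)\mathcal A_h\|\le\Bigl[\Bigl(1+\sqrt{\tfrac k{k-1}}\Bigr)\gamma_{k+1}^{m/2}+e\Bigl(\frac2k\sum_{j>k}\gamma_j^m\Bigr)^{1/2}\Bigr]^{1/m}.$$

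Take $k=\lceil D\log T\rceil+q$ with $q\ge2$. Theorem 3.2 gives $\gamma_{\lceil D\log T\rceil+i}\le K\beta i^{-\sigma}$ for $i\ge1$. By Lemma 2.1, the preconditioner $C=\epsilon I+\mathcal A_h^*P\mathcal A_h$ then satisfies

$$\mathbb E\sqrt{\kappa(C)-1}\le K\Bigl(\frac\beta{\epsilon q^\sigma}\Bigr)^{1/2},$$

uniformly in $h$ and $T\ge1$.

Let the columns of $Z$ be an orthonormal basis for the range of $P$, and put $Y=\mathcal A_h^*Z$. As in [1], the Sherman–Morrison–Woodbury formula gives

$$C^{-1}=\epsilon^{-1}\bigl(I-Y(\epsilon I+Y^TY)^{-1}Y^T\bigr).$$

The setup requires at most $2k(\ell+1)$ solutions of the state equation and as many of the adjoint equation.

## 4 Application to Control Problems Involving Flows

### 4.1 The Linearized Navier–Stokes Equations

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Let $V$ consist of the divergence-free fields in $H_0^1(\Omega)^2$, and let $H$ be its closure in $L^2$. A Gauss–Newton step for the control of the Navier–Stokes equations leads to (3.1) with

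$$a(t;y,z)=\nu(\nabla y,\nabla z)+((u\cdot\nabla)y,z)+((y\cdot\nabla)u,z).$$

We assume that $u\in L^\infty(0,T;V)$ and $\|\nabla u(t)\|_{L^2}\le U$.

For an orthonormal family in $V$, put $\varrho=\sum_{k\le j}|e_k|^2$ and $\mathcal E=\sum_{k\le j}\|\nabla e_k\|^2$. The Lieb–Thirring inequality [15, Appendix] states that $\|\varrho\|_{L^2}^2\le c_L\mathcal E$, with an absolute constant $c_L$. Define the Reynolds number

$$R=c_L|\Omega|^{1/2}U/\nu .$$

By enlarging $U$, we may assume that $R>1$.

**Corollary 4.1** *If $T\ge1$, $q\ge0$, and $p\ge R\log T+q$, then*

$$\kappa(C_p)\le1+\frac K{\epsilon(1+q)^\sigma}.$$

*Here $\sigma=\frac12$ for a line source on a compact smooth curve in $\Omega$, $\sigma=1$ for a distributed control on a measurable subset, and $\sigma=2$ for finitely many actuators in $L^2$. The constant depends only on $\Omega$, $\nu$, $U$, and the control operator.*

PROOF: The trace calculation is the classical one from [2] [15]. Since $\int\varrho=j$, we have $\mathcal E\ge j^2/(c_L|\Omega|)$. With $\chi=\nu/(2c_L|\Omega|)$,

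$$\sum_{k=1}^ja(t;e_k,e_k)\ge\nu\mathcal E-U(c_L\mathcal E)^{1/2}\ge\frac\nu2\mathcal E-\chi R^2\ge\chi(j^2-R^2).\tag{4.1}$$

Thus (3.4) and (3.5) hold with $\alpha=1$, $\lambda_1=\chi(1-R^2)$, and $\lambda_k=\chi(2k-1)$ for $k\ge2$. The equation $L(\zeta)=0$ becomes $(1+\zeta)/(1-\zeta)^2=R^2$. Hence $D\le1/(1-\zeta)\le R$.

Since $\sum_k(a(t;e_k,e_k)+\mu)\ge1$, (4.1) also shows that $\mathcal E$ is at most a constant times this sum. For the line source, the trace inequality $\|B^*z\|^2\le K\|z\|\|\nabla z\|$ gives

$$\sum_k\|B^*e_k\|^2\le K(j\mathcal E)^{1/2}\le Kj^{-1/2}\mathcal E .$$

In the other two cases, the left side is at most $j\le Kj^{-1}\mathcal E$, or at most a constant and hence at most $Kj^{-2}\mathcal E$. This proves (3.6), and Theorem 3.2 applies. □

### 4.2 A Shear Flow

Logarithmic growth of the rank also occurs for a simple differential equation. On the torus $(\mathbb R/2\pi\mathbb Z)^2$, consider

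$$\frac{\partial y}{\partial t}-\partial_1^2y-(\partial_2-b(t)\partial_1)^2y-gy=v,\tag{4.2}$$

with a constant $g\ge2$ and $W=H=L^2$. This is the equation for a growing, diffusing scalar in a shear flow of rate $b'(t)$, written in Kelvin's moving coordinates. Let $p_*(T)$ be the least rank of a preconditioner with $\kappa\le2$.

**Theorem 4.1** *For $T\ge1$ and every bounded, measurable $b$,*

$$p_*(T)\le(8g+2)\log T+K .$$

*For $b(t)=\frac12\log(1+T-t)$, whose shear rate is at most $\frac12$ in absolute value,*

$$p_*(T)\ge\frac g8\log T-K .$$

*The constant $K$ depends only on $g$ and $\epsilon$.*

PROOF: The eigenvalues of $A(t)+g$ are $\xi_1^2+(\xi_2-b(t)\xi_1)^2$ with $\xi\in\mathbb Z^2$. At most $(2\sqrt\rho+1)^2\le8\rho+2$ of them lie in $[0,\rho]$. Thus (3.4)–(3.6) hold with $\lambda_k=(k-2)/8-g$ and $\sigma=\alpha=1$. Here $D\le1/(1-\zeta)=8g+2$, and Theorem 3.2 gives the upper bound.

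For the lower bound, note that $\mathcal A\mathcal A^*$ is diagonal in the Fourier basis and that $\ker\mathcal A$ is infinite dimensional. Let $m=\lfloor\sqrt{g/2}\rfloor$ and $1\le\xi_1\le m$. Put $x=1+T-t$ and $x_\xi=e^{2\xi_2/\xi_1}$. The growth rate of the mode $\xi$ is

$$g-\xi_1^2\Bigl(1+\frac14\log^2\frac{x_\xi}x\Bigr)\ge\frac g2\Bigl(1-\frac14\log^2\frac{x_\xi}x\Bigr).$$

Suppose that $2\le x_\xi\le T$. Since $\int_0^{x_\xi}\log^2(x_\xi/x)\,dx=2x_\xi$, the integral of this rate over $(1,x')$ is at least $g(x_\xi/4-1)$ for every $x'\in[x_\xi-1,x_\xi]$. The corresponding eigenvalue of $\mathcal A\mathcal A^*$ is therefore at least $\exp(g(x_\xi/2-2))$. It exceeds $\epsilon$ once $x_\xi$ exceeds a constant depending on $g$ and $\epsilon$.

For each $\xi_1$, this accounts for at least $\frac12\xi_1\log T-K$ values of $\xi_2$, and each gives two real eigenfunctions. Hence at least $\frac12m(m+1)\log T-K$ eigenvalues exceed $\epsilon$. Since $\frac12m(m+1)\ge\frac14(m+1)^2\ge g/8$, Lemma 2.1(b) completes the proof. □

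## 5 Summary and Conclusions

The splitting of the normal operator used in [1] remains effective for nonselfadjoint, time-dependent, and unstable equations, provided that the projector is adapted to the forward map. Under (3.4)–(3.6), instability costs at most $D\log T$ additional modes, after which the condition number estimate no longer depends on $T$. For $0\le\sigma\le\alpha$, the estimate is sharp in $p$, $T$, and $\epsilon$ simultaneously, up to the constants $c$ and $K$, among preconditioners that are a multiple of the identity plus an operator of rank $p$.

There are some limitations. Sharpness is a worst-case statement, and a particular equation may need far fewer modes. For the shear flow we obtain the order $g\log T$ but not the exact constant, and for the Navier–Stokes equations we prove only an upper bound. Errors from time stepping and from rounding have not been analyzed. The latter will need attention when $\|\mathcal A\|$ is very large.
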